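\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Learning $O(\log\log d)$ Neurons with Bias Using Gradient Descent\\ Takes Nearly Exponential Time}
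\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of gradient descent on the squared loss grows with the number $k$ of ReLU neurons in the target, when the neurons have biases and the input distribution on $\R^d$ is arbitrary. The standard lower bounds have the form $d^{\Omega(k)}$. We show that the true growth is triply exponential in $k$: for fixed $k$, polynomially bounded weights and target loss $1/d$, the optimal cost is $\exp\big((\log d)^{2^{\Theta(k)}}\big)$. The lower bound is unconditional. It holds for targets with one hidden layer and noiseless labels, and for every architecture trained with slightly perturbed gradients. It also applies to growing $k$: with $O(\log\log d)$ neurons, reaching loss $d^{-O(\log\log d)}$ costs $2^{d/\polylog d}$, although the same targets can be learned in quasi-polynomial time with a different loss. The main tool is a three-neuron gadget, each copy of which squares the degree needed for a polynomial to correlate with the target.
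\end{abstract}

\section{Introduction}

A single ReLU neuron is the simplest non-linear target on which gradient descent can be analyzed. Vardi, Yehudai and Shamir \cite{VYS} showed that a bias term changes this problem considerably, and that gradient descent nevertheless converges at a linear rate under mild conditions. With a modified update, a neuron with bias is learnable in polynomial time under every bounded distribution \cite{KKKS}. The aim of this line of work is to understand networks, and \cite{VYS} proposes two-layer networks with biases as a next step. The first question is then how much each additional neuron costs.

We keep the realizable setting and the objective of \cite{VYS}. The inputs are drawn from an unknown bounded distribution $\cD$ on $\R^d$, the target $f^*$ is a network with $k$ neurons, for example $f^*(\bx)=\sum_{i=1}^k a_i\sigma(\inner{\bv_i,\bx}+b_i)$ with $\sigma(t)=\max\{t,0\}$, and the goal is to minimize
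\begin{equation}\label{eq:F}
F(f):=\E_{\bx\sim\cD}\Big[\tfrac12\big(f(\bx)-f^*(\bx)\big)^2\Big].
\end{equation}
The trained model may have any architecture and may be much larger than the target.

Known lower bounds suggest a cost of about $d^{k}$, perhaps with extra logarithmic factors in the exponent. If this were right, a target with one hidden layer would need polynomially many neurons to be exponentially hard. We show that a doubly logarithmic number is enough. Our results are the following.

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:neg} we prove the main theorem. For targets with one hidden layer of $9r+3$ neurons and polynomially bounded weights, every gradient method needs cost $\exp\big(\Omega_r((\log d)^{2^{r-1}+1})\big)$ to reach loss $1/d$. With $O(\log\log d)$ neurons, reaching loss $d^{-O(\log\log d)}$ needs cost $2^{d/\polylog d}$. If the labels are noisy, the same bounds hold for all statistical query algorithms.

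\item In Section~\ref{sec:upper} we show that this form of growth is the right one. For every fixed $k$, layerwise gradient descent on a residual network learns any target with $k$ neurons, under any bounded distribution, at cost $\exp\big(O_k((\log d)^{2^k})\big)$. Hence the optimal exponent of $\log d$ is $2^{\Theta(k)}$.

\item In Section~\ref{sec:hinge} we observe that, for noiseless labels, the difficulty comes from the squared loss. SGD on a suitable hinge loss learns the same targets in time $\exp(k\cdot\polylog d)$. For $k=O(\log\log d)$, the choice of loss thus makes the difference between quasi-polynomial and nearly exponential time.
\end{itemize}

\section*{Related work}

Gradient methods for a single neuron are analyzed in \cite{YS20,FCG} without a bias and in \cite{VYS,ATV} with a bias. For several neurons and arbitrary distributions on the unit ball, kernel-based algorithms run in time exponential in $1/\epsilon$, where $\epsilon$ is the accuracy \cite{GKKT,GK}. Random features need exponential size already for one neuron with polynomially large weights and bias \cite{YS19}. Much more is possible for Gaussian inputs and bias-free targets, where positive combinations of ReLUs are now known to be learnable in polynomial time \cite{Zheng,DDWZ}.

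For one hidden layer with $k$ neurons, lower bounds of the form $d^{\Omega(k)}$ are known for correlational queries under the Gaussian distribution \cite{DKKZ} (see also \cite{GGJKK}), and for all algorithms under an assumption on local pseudorandom generators \cite{DV}. Exponential lower bounds follow from rapidly oscillating ridge functions \cite{Shamir,SVWX}. These use polynomially many neurons in one hidden layer, or logarithmically many in a deep network \cite{Tel16}. The closest result to ours is the $d^{\Omega(\log(1/\gamma))}$ correlational query lower bound of \cite{DMRT} for intersections of two halfspaces with margin $\gamma$, which are computed by ReLU networks of constant size. For an inverse polynomial margin this is $\exp(\Omega(\log^2d))$. We are not aware of a published bound for networks of constant size in which the power of $\log d$ grows with the size. A separation between gradient descent and other algorithms for ReLU networks, of the form $d^{\Omega(k)}$ versus fixed-parameter tractability, appears in \cite{CKM}.

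Several ingredients of our proofs are classical. The fact that polynomials have difficulty following the sign pattern of a corner goes back to Minsky and Papert \cite{MP} and was quantified in \cite{OS,Sherstov}. What is new is the use of this obstruction to force a polynomial to \emph{grow}, in a way that can be iterated. We hide the resulting construction by the moment-matching method of \cite{DKS}, and pass to noisy gradients as in \cite{AS}. The upper bounds use Newman's product \cite{Newman}, which was applied to sign representation in \cite{BRS}, to learning with a margin in \cite{KS}, and to ReLU networks in \cite{Tel17}. The algorithm in Section~\ref{sec:upper} is gradient boosting with the current prediction as an extra input, as in multicalibration \cite{HKRR,HLPTV}. For other analyses of layerwise training of residual networks, see \cite{NS,Daniely}.

\section{Preliminaries}

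\paragraph{Notations.}
For a vector $\bu$, $\norm{\bu}$ is the Euclidean norm and $\bar\bu=\bu/\norm{\bu}$. The norm of a linear form is the norm of its coefficient vector. The standard Gaussian measure, in any dimension, is denoted by $\gamma$. Degree means total degree. The notations $O_k(\cdot)$ and $\Omega_k(\cdot)$ hide factors that depend only on $k$.

\paragraph{Targets.}
A network with $k$ neurons is a function $f^*=t_{k+1}$, where
\[
t_j(\bx)=\inner{\bv_j,\bx}+b_j+\sum_{i<j}\omega_{ji}\,\sigma(t_i(\bx)),\qquad j=1,\dots,k+1 .
\]
It has one hidden layer if $\omega_{ji}=0$ for all $j\le k$. An instance $(\cD,f^*)$ is \emph{$B$-bounded}, for $B\ge2$, if $\norm{(\bv_j,b_j)}\le B$ and $|\omega_{ji}|\le B$ for all $i,j$, and if $\norm{\bx}\le B$ and $|f^*(\bx)|\le1$ almost surely. A label is a random variable $y\in[-1,1]$ with $\E[y\mid\bx]=f^*(\bx)$. It is noiseless if $y=f^*(\bx)$.

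\paragraph{Gradient methods.}
A \emph{gradient method of cost $\Gamma\ge1$} runs for at most $\Gamma$ rounds. In each round it chooses a model $f_\bw$ with at most $\Gamma$ parameters, and a point $\bw$ at which $|f_\bw(\bx)|\le\Gamma$ and $|\partial_if_\bw(\bx)|\le\Gamma$ for all $i$ and all $\norm{\bx}\le B$. It then observes the perturbed gradient of the objective \eqref{eq:F},
\begin{equation}\label{eq:grad}
\E_{\bx\sim\cD}\big[(f_\bw(\bx)-f^*(\bx))\nabla_\bw f_\bw(\bx)\big]+\xi,\qquad \xi\sim\mathcal N(0,\Gamma^{-2}I).
\end{equation}
The choices may depend arbitrarily on past observations and on internal randomness, and the final output may be any function. This covers any architecture, initialization and step size, as well as momentum and adaptive updates. Without some limit on precision, gradient descent on a specially designed model can simulate arbitrary learning algorithms \cite{AKMSS}. Note that the perturbation shrinks as the cost grows.

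A \emph{statistical query (SQ) algorithm of cost $\Gamma$} \cite{Kearns} adaptively chooses at most $\Gamma$ functions $\phi$ with values in $[-1,1]$, and receives each $\E[\phi(\bx,y)]$ up to an adversarial error of $1/\Gamma$.

\section{Negative results}\label{sec:neg}

We first state the lower bound, and then describe the property of ReLU networks behind it. The proofs are in Appendix~\ref{app:neg}.

\subsection{A triply exponential lower bound}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $r\ge1$, $K\ge\max\{r,2\}$ and $d\ge C^rK$ be integers, and let
\[
h=\big\lceil K^{1/2^{r-1}}\big\rceil,\qquad \epsilon=2^{-Ch}K^{-Cr},\qquad \Delta=\big(C^rK/d\big)^{K/2}.
\]
There is a random $d^5$-bounded instance on $\R^d$, whose target has one hidden layer of $9r+3$ neurons, such that the output $f$ of every gradient method of cost $\Gamma$ satisfies
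\[
\Pr[F(f)\le\epsilon]\le 4\Gamma^4\sqrt\Delta+\Delta/\epsilon^2 .
\]
The same holds for SQ algorithms of cost $\Gamma$ when the labels take values in $\{\pm1\}$.
\end{theorem}

The important feature is the relation between $h$ and $K$. The accuracy is governed by $h$, while the hardness is governed by $K$, which can be as large as $h^{2^{r-1}}$.

\begin{corollary}\label{cor:main}
Suppose that a gradient method of cost $\Gamma$ reaches loss at most $\epsilon$, with probability at least $1/2$, on every $d^5$-bounded instance with one hidden layer of $k$ neurons. Then, for large $d$:
\begin{enumerate}[leftmargin=*]
\item If $k=9r+3$ for a fixed $r \ge 1$ and $\epsilon=1/d$, then $\Gamma\ge\exp\big(\Omega_r((\log d)^{2^{r-1}+1})\big)$.
\item If $k=9\lceil\log_2\log_2d\rceil+12$ and $\epsilon=1/d$, then $\Gamma\ge\exp\big(d^{\Omega(1/\log\log d)}\big)$.
\item For the same $k$ as in item 2 and a suitable $\epsilon=d^{-O(\log\log d)}$, we have $\Gamma\ge2^{d/\polylog d}$.
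\end{enumerate}
\end{corollary}

\subsection{Targets that are orthogonal to polynomials of doubly exponential degree}

Consider the three-neuron function
\[
G(p,q)=\sigma(q+p)+\sigma(q-p)-\sigma(p).
\]
For $\zeta=(\zeta_0,p_1,q_1,\dots,p_r,q_r)\in\R^{2r+1}$, let
\[
g_r(\zeta)=\sigma(\zeta_0)+\sum_{i=1}^rG(p_i,q_i).
\]

\begin{theorem}\label{thm:orth}
Let $r,h,K$ be positive integers with $K\le h^{2^{r-1}}$, and let
\[
\cZ=\big\{\zeta\in[-8K^2,1]^{2r+1}:\ 16^{-36K}\le|g_r(\zeta)|\le\tfrac12\big\}.
\]
There is a probability measure on $\cZ$ under which $\E|g_r|\ge16^{-37h}$, and $\E[g_rT]=0$ for every polynomial $T$ of degree at most $K$.
\end{theorem}

In particular, taking $h=2$, a sum of $3r+1$ signed ReLUs can have constant expected magnitude and still be orthogonal to all polynomials of degree $2^{2^{r-1}}$.

The idea of the proof is as follows. If there is no such measure, then by duality some polynomial $T$ of degree $K$ satisfies $g_rT\ge-1$ on $\cZ$ and has size $2^{\Omega(h)}$ somewhere. For $0<y\ll x$, the function $G$ is positive at exactly three of the four points $(\pm x,\pm y)$, and no monomial has this sign pattern. Suppose that $|T|=2^R$ at the origin of one copy of $G$. Then $T$ cannot be dominated by a single monomial at any of $\Theta(R)$ scales. This forces monomials of degree $\Omega(R)$ to take over, and so $T$ grows to $2^{\Omega(R^2)}$. Now $G$ vanishes on an open cone, and $T$ must attain such a value on that cone too. From that point the next copy of $G$ repeats the argument, with $R^2$ in place of $R$. Thus the copies compose, although they sit side by side in a single layer.

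To deduce Theorem~\ref{thm:main}, we use biases to turn each ReLU into a narrow hat function, so that the target vanishes outside a few thin slabs. We remove the Gaussian mass from these slabs, insert the measure of Theorem~\ref{thm:orth}, and restore the first $K$ Gaussian moments. After a random embedding in $\R^d$, neither the labels nor the inputs reveal the relevant subspace to a gradient method.

\begin{remark}[Scope of the lower bound]
The hard distribution has a density and is within total variation distance $O(1/K)$ of the standard Gaussian. However, its density is very large on a small set, so it does not satisfy the bounded-marginals assumption of \cite{VYS} with a moderate constant. Also, small-batch SGD on noiseless labels, with exact arithmetic, is not a gradient method in the sense of \eqref{eq:grad}.
\end{remark}

\section{Convergence for every input distribution}\label{sec:upper}

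We now show that the power of $\log d$ grows no faster than exponentially in $k$. We train a residual network with $L$ blocks of any width $m\ge1$, one block at a time. Let $f_0=0$. Block $l$ receives $\bz=(\bx/B,1,f_{l-1}(\bx))$ and computes
\[
f_{l-1}(\bx)+\frac1{\sqrt m}\sum_{i=1}^ma_i\,\sigma(\inner{\bu_i,\bz}),
\]
with the initialization $a_i=0$ and $\bu_i\sim\mathcal N(0,I)$. We take one gradient step of size $\eta$ on the parameters of this block, using the squared loss of its output on a fresh example $(\bx,y)$. Then $f_l$ is the output of the block, clipped to $[-1,1]$.

\begin{theorem}\label{thm:upper}
For every $k$ there is a constant $C_k$ such that the following holds. Consider any $B$-bounded instance with $k$ neurons, of any depth and with possibly noisy labels. If $0<\epsilon\le1/2$, $L\ge\exp\big(C_k\log^{2^k}(B/\epsilon)\big)$ and $\eta=L^{-1/2}$, then $\E F(f_L)\le\epsilon$. The same holds if the coefficients $a_i$ are updated using the perturbed gradient \eqref{eq:grad}.
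\end{theorem}

The residual $f^*(\bx)-f_{l-1}(\bx)$ is a piecewise linear function of $\bz$ that depends on at most $k+1$ directions, however complicated $f_{l-1}$ may be. It therefore suffices to show that such a function correlates with a polynomial of moderate size, under every distribution on which it is not small. For a polynomial $T=\sum_\alpha c_\alpha\bu^\alpha$, write $\norm{T}_*=\sum_\alpha2^{|\alpha|}|c_\alpha|$. The following is a converse to Theorem~\ref{thm:orth}.

\begin{theorem}\label{thm:test}
Let $g:\R^D\to\R$ be $1$-Lipschitz with $g(0)=0$, and suppose that $\sign g$ is determined by the signs of $n$ linear forms. For every $0<\epsilon\le1/4$ there is a polynomial $T$ with $\norm{T}_*\le\exp\big(O_{n,D}(\log^{2^{D-1}}(1/\epsilon))\big)$ such that
\[
g(\bu)T(\bu)\ge|g(\bu)|-\epsilon\qquad\text{for all }\norm{\bu}\le1 .
\]
\end{theorem}

We build $T$ first on lines, then on planes, and so on. At each stage, the previous polynomial takes care of a thin neighborhood of the lower-dimensional subspaces, and Newman's product supplies the sign of $g$ elsewhere. Each stage squares the logarithm of the norm. Both proofs are in Appendix~\ref{app:upper}. Together with Corollary~\ref{cor:main}, they give the following.

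\begin{corollary}\label{cor:tight}
Fix $k\ge12$. Let $\Gamma_k(d)$ be the least cost of a gradient method that reaches loss $1/d$, with probability at least $1/2$, on all $d^5$-bounded instances with $k$ neurons. Then
\[
\Omega_k\big((\log d)^{2^{k/9-3}}\big)\ \le\ \log\Gamma_k(d)\ \le\ O_k\big((\log d)^{2^k}\big).
\]
This holds both for targets with one hidden layer and for targets of arbitrary depth.
\end{corollary}

\section{Convergence with a different loss}\label{sec:hinge}

The gradient of the squared loss depends on the label only through its conditional mean. With noiseless labels one can instead compare the label to a random threshold, and ignore the comparisons that are close. The next statement adapts the approach of Klivans and Servedio \cite{KS} to regression. It is proved in Appendix~\ref{app:hinge}.

\begin{proposition}\label{prop:hinge}
Consider any $B$-bounded instance with one hidden layer of $k$ neurons and noiseless labels, and let $0<\epsilon\le1/2$. Kernel SGD on a hinge loss finds $f$ with $\E F(f)\le\epsilon$ in time $d\cdot\exp\big(O(k\log^3(kB/\epsilon))\big)$.
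\end{proposition}

On the instances of Corollary~\ref{cor:main}(3), this takes time $\exp(\polylog d)$, whereas every gradient method for the squared loss has cost $2^{d/\polylog d}$.

\section{Discussion}

We showed that, without distributional assumptions, the cost of gradient methods on the squared loss is triply exponential in the number of target neurons. The efficient learnability of a single neuron is therefore a poor guide even to very small networks, and no choice of architecture removes the difficulty.

Several questions remain. Corollary~\ref{cor:tight} places the base of the exponential between $2^{1/9}$ and $2$, and we do not know its value. Our upper bound is for fixed $k$, has a rapidly growing constant $C_k$, and trains the layers one at a time. Finally, it would be interesting to determine the cost under the bounded-marginals assumption of \cite{VYS}, which rules out the very fine scales that our construction uses.

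\appendix
\section*{Appendices}

\section{Proofs from Section~\ref{sec:neg}}\label{app:neg}

\subsection{Proof of Theorem~\ref{thm:orth}}

We use two properties of $G$. First, $G(p,q)=0$ whenever $q\le p\le0$. Second, for $0<y\le x/2$,
\begin{equation}\label{eq:corner}
G(x,\pm y)=\pm y,\qquad G(-x,\pm y)=x\pm y .
\end{equation}
Exactly three of these four values are positive, and all four have magnitude between $y$ and $2x$.

\begin{lemma}\label{lem:square}
Let $R$ be a positive integer, and let $T(p,q)=\sum c_{ij}p^iq^j$ be a polynomial with $c_{00}\ne0$. At least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item There is a point $(\pm16^{-a},\pm16^{-b})$, with integers $R<a\le2R<b\le3R$, at which $GT\le-0.4\cdot16^{-3R}|c_{00}|$.
\item There is a pair $(i,j)$ with $i+j\ge R/4$ and $|c_{ij}|\ge16^{R^2/4}|c_{00}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $a,b\ge R$, define the \emph{leader} at $(a,b)$ as the pair $(i,j)$ that maximizes $|c_{ij}|16^{-ia-jb}$, with ties broken lexicographically. If some leader has $i+j\ge R/4$, then comparing it with the constant term gives $|c_{ij}|\ge16^{R(i+j)}|c_{00}|$, and (b) holds. So assume that all leaders have $i,j<R/4$.

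Fix $b$ and let $a$ increase. The index $i$ of the leader is non-increasing, and it determines the index $j$, because the best $j$ for a given $i$ does not depend on $a$. Hence the leader changes fewer than $R/4$ times along each row. The same holds along each column. Consider the $R^2$ points with $R<a\le2R<b\le3R$. Their $R$ rows and $R$ columns contain fewer than $R^2/2$ changes, and each change involves two adjacent points. Therefore one of these points, say $(a,b)$, has the same leader $(i,j)$ as its four neighbors $(a\pm1,b)$ and $(a,b\pm1)$.

Let $\lambda=|c_{ij}|16^{-ia-jb}$, so $\lambda\ge|c_{00}|$. Let $(i',j')$ satisfy $\max\{|i'-i|,|j'-j|\}=l\ge1$. Moving to a suitable neighbor multiplies the ratio between this term and the leading term by $16^l$, and the ratio is still at most $1$ there. Hence $|c_{i'j'}|16^{-i'a-j'b}\le16^{-l}\lambda$. There are at most $8l$ such pairs, and $\sum_{l\ge1}8l\cdot16^{-l}=128/225<0.6$. Thus, at each of the four points $(\pm16^{-a},\pm16^{-b})$, the polynomial $T$ has the sign of $c_{ij}p^iq^j$ and magnitude at least $0.4\lambda$.

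A monomial is positive at an even number of these four points. By \eqref{eq:corner}, $T$ and $G$ have opposite signs at one of them, and $|G|\ge16^{-3R}$ there. This gives (a).
\end{proof}

Let $M=4K^2$ and $\mathcal P=\{(p,q):-M\le p\le0,\ -M\le q-p\le0\}$. Then $\mathcal P\subseteq[-8K^2,0]^2$, and $G=0$ on $\mathcal P$.

\begin{lemma}\label{lem:markov}
Every coefficient of a polynomial $T(p,q)$ of degree at most $K$ has magnitude at most $\max_{\mathcal P}|T|$. For a univariate polynomial $T$ of degree at most $K$, we have $|T(1/2)|\le2\max_{[-M,0]}|T|$.
\end{lemma}

\begin{proof}
By Markov's inequality for polynomials, on an interval of length $M$ differentiation multiplies the maximum modulus by at most $2K^2/M=1/2$. The derivatives along the sides of $\mathcal P$ are $\partial_p+\partial_q$ and $\partial_q$. Hence neither $\partial_p$ nor $\partial_q$ increases the maximum modulus on $\mathcal P$. Both claims follow from the Taylor expansion at the origin.
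\end{proof}

\begin{lemma}\label{lem:notest}
Under the assumptions of Theorem~\ref{thm:orth}, no polynomial $T$ of degree at most $K$ satisfies $g_rT\ge16^{37h}|g_r|-1$ on $\cZ$.
\end{lemma}

\begin{proof}
Suppose that $T$ does. Let $R_i=12\min\{h^{2^{i-1}},K\}$, so that $3R_{i+1}\le R_i^2/4$ and $R_r=12K$. We claim that for each $i=1,\dots,r$ there is a point $\zeta^i$ with
\[
|T(\zeta^i)|\ge3\cdot16^{3R_i},
\]
whose coordinates satisfy $\zeta_0\in[-M,0]$, $(p_j,q_j)\in\mathcal P$ for $j<i$, and $(p_j,q_j)=0$ for $j\ge i$.

The point $(1/2,0,\dots,0)$ lies in $\cZ$, and $g_r=1/2$ there. So $T\ge16^{37h}-2\ge6\cdot16^{36h}$ at this point. The second part of Lemma~\ref{lem:markov} now gives $\zeta^1$.

Given $\zeta^i$, let $T_i(p,q)$ be the polynomial obtained by varying $(p_i,q_i)$ and keeping the other coordinates of $\zeta^i$ fixed. On this plane $g_r=G(p,q)$, and $|T_i(0,0)|\ge3\cdot16^{3R_i}$. Apply Lemma~\ref{lem:square} to $T_i$ with $R=R_i$. Since $R_i\le12K$, Eq.~\eqref{eq:corner} shows that the points in case (a) correspond to points of $\cZ$. Case (a) would give $g_rT\le-1.2$ at such a point, which is impossible. Hence (b) holds.

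If $i<r$, then Lemma~\ref{lem:markov} gives a point of $\mathcal P$ at which $|T_i|\ge3\cdot16^{R_i^2/4}\ge3\cdot16^{3R_{i+1}}$, and this defines $\zeta^{i+1}$. If $i=r$, then (b) gives $\deg T\ge R_r/4=3K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Let $\beta=16^{-37h}$, and let $\mathbf m(\zeta)$ be the vector of all monomials of degree at most $K$. We need to show that the convex hull of $\{(g_r(\zeta)\mathbf m(\zeta),|g_r(\zeta)|):\zeta\in\cZ\}$, which is compact, meets the ray $\{0\}\times[\beta,\infty)$. If it does not, strict separation gives a polynomial $T$ of degree at most $K$ and a number $\kappa\ge0$ such that $g_rT>\kappa(|g_r|-\beta)$ on $\cZ$. By compactness we may increase $\kappa$ slightly, so assume that $\kappa>0$. Then $T/(\kappa\beta)$ contradicts Lemma~\ref{lem:notest}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $r,K,h$ be as in the theorem, and let $D=2r+1$. We first construct a $D$-dimensional instance.

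\begin{lemma}\label{lem:hide}
There is a probability measure $\mu=\rho\gamma$ on $\R^D$, and a network $\hat g$ with one hidden layer of $9r+3$ neurons and with weights and biases of size $O(rK^5)$, such that:
\begin{enumerate}[leftmargin=*]
\item $\E_\mu T=\E_\gamma T$ and $\E_\mu[\hat gT]=0$ for every polynomial $T$ of degree at most $K$.
\item $|\hat g|\le1$ holds $\mu$-almost surely, and $\E_\mu\hat g^2\ge2^{-O(h)}K^{-O(r)}$.
\item $\rho\le2^{O(rK)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Smoothing.} Draw $\zeta$ from the measure of Theorem~\ref{thm:orth}, and independently draw $\xi$ uniformly from $[-\varrho,\varrho]^D$, where $\varrho=16^{-36K}/(9D)$. The function $g_r$ is $3D$-Lipschitz in the sup norm, so $|g_r(\zeta+\xi)-g_r(\zeta)|\le|g_r(\zeta)|/3$. Define a positive measure $\nu$ by
\[
\int\phi\,d\nu=\frac12\,\E\Big[\frac{g_r(\zeta)}{g_r(\zeta+\xi)}\,\phi(\zeta+\xi)\Big].
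\]
It has mass at most $1$ and density at most $\varrho^{-D}$. It is supported in $[-3M,3M]^D$, and $|g_r|\le1$ on its support. If $\deg T\le K$, then $\int g_rT\,d\nu=\frac12\E[g_r(\zeta)T(\zeta+\xi)]=0$. Moreover, $\int g_r^2\,d\nu\ge(\int|g_r|\,d\nu)^2\ge16^{-74h}/4$.

\emph{The network.} Set
\[
W=6M,\qquad A=9K^2,\qquad\delta=\frac1{8K},\qquad s=\frac{\delta}{2WA(3r+1)} .
\]
The hat function $\sigma(t)-2\sigma(t-W)+\sigma(t-2W)$ equals $\sigma(t)$ for $t\le W$ and vanishes outside $(0,2W)$. Let $\hat g(\bz)$ be obtained from $g_r(\bz/s)$ by replacing each of its $3r+1$ ReLUs with this function. The number of neurons and the weights are as claimed. We have $\hat g(s\zeta)=g_r(\zeta)$ on the support of $\nu$. Also, $\hat g$ vanishes outside a union $S$ of $3r+1$ slabs of the form $\{\bz:|\inner{\mathbf n,\bz}|\le2Ws\}$, where $\norm{\mathbf n}=1$.

\emph{Two polynomial inequalities.} Let $T$ be univariate of degree at most $K$. Expanding in Legendre polynomials gives $\max_{[-1,1]}T^2\le\frac{(K+1)^2}2\int_{-1}^1T^2$. Since the Gaussian density exceeds $0.24$ on $[-1,1]$, it follows that
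\[
\max_{[-1,1]}|T|\le\frac{(K+1)^2}2\int_{-1}^1|T|\le A\,\E_\gamma|T| .
\]
Now let $T$ have degree at most $K$ on $\R^D$. Applying this bound to one coordinate at a time, and also on each line normal to a slab, we obtain
\begin{equation}\label{eq:nik}
\max_{[-1,1]^D}|T|\le A^D\,\E_\gamma|T|,\qquad \E_\gamma[|T|\one_S]\le(3r+1)\cdot2Ws\cdot A\,\E_\gamma|T|=\delta\,\E_\gamma|T| .
\end{equation}

\emph{Restoring the moments.} Let $\nu'$ be $\delta A^{-D}$ times the image of $\nu$ under $\zeta\mapsto s\zeta$. It is supported in $[-1,1]^D$. By \eqref{eq:nik}, every $T$ of degree at most $K$ satisfies
\[
\Big|\E_\gamma[T\one_S]-\int T\,d\nu'\Big|\le2\delta\,\E_\gamma|T|\le3\delta\,\E_\gamma[|T|\one_{S^c}].
\]
By the Hahn--Banach theorem in $L^1(S^c,\gamma)$, there is a function $\kappa$ with $|\kappa|\le3\delta$ such that $\E_\gamma[\kappa T\one_{S^c}]=\E_\gamma[T\one_S]-\int T\,d\nu'$ for all these $T$. Define
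\[
\mu=(1+\kappa)\one_{S^c}\,\gamma+\nu' .
\]
This measure is positive and has the same moments as $\gamma$ up to degree $K$. In particular, it has mass $1$. Since $\hat g=0$ on $S^c$, only $\nu'$ contributes to integrals involving $\hat g$. This proves item 1, the bound on $|\hat g|$, and $\E_\mu\hat g^2\ge\delta A^{-D}16^{-74h}/4$. Finally, $\rho\le2+(5/(s\varrho))^D=2^{O(rK)}$, where we used $r\le K$.
\end{proof}

Let $U\in\R^{d\times D}$ be a uniformly random matrix with orthonormal columns. The hard instance has the target $f_U^*(\bx)=\hat g(U^\top\bx)$. Its input distribution $\cD_U$ is $\rho(U^\top\bx)\gamma(d\bx)$ conditioned on $\norm{\bx}\le2\sqrt d$.

\begin{lemma}\label{lem:corr}
If $C$ is large enough, then this instance is $d^5$-bounded and satisfies $F(0)\ge2\epsilon$. Moreover, for every fixed $\phi:\R^d\to[-1,1]$,
\[
\E_U\big(\E_{\cD_U}\phi-\E_\gamma\phi\big)^2\le\Delta\qquad\text{and}\qquad\E_U\big(\E_{\cD_U}[f_U^*\phi]\big)^2\le\Delta .
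\]
\end{lemma}

\begin{proof}
Boundedness follows from $d\ge C^rK$. Before conditioning, the component of $\bx$ orthogonal to $U$ is Gaussian and independent of $U^\top\bx$, and $f_U^*\ne0$ almost surely implies $\norm{U^\top\bx}^2\le D\le d$. The orthogonal component has squared norm at most $3d$ with probability at least $2/3$. So $F(0)\ge\frac13\E_\mu\hat g^2\ge2\epsilon$.

For the two inequalities, first ignore the conditioning. The quantities being squared are then $\inner{\phi,a_U}$ in $L^2(\gamma)$, where $a_U(\bx)=a(U^\top\bx)$ and $a$ is either $\rho-1$ or $\hat g\rho$. By Lemma~\ref{lem:hide}, $\norm a\le2^{O(rK)}$, and the Hermite coefficient tensors $A_j$ of $a$ vanish for $j\le K$. The coefficient tensors of $a_U$ are $U^{\otimes j}A_j$. Hence, for an independent copy $V$ of $U$,
\[
|\inner{a_U,a_V}|=\Big|\sum_{j>K}\inner{A_j,(U^\top V)^{\otimes j}A_j}\Big|\le\norm{U^\top V}_{\rm op}^K\,\norm a^2 .
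\]
Each entry of $U^\top V$ is distributed as a coordinate of a random unit vector, whose $2K$-th moment is at most $(2K/d)^K$. Bounding the operator norm by the Frobenius norm gives $\E\norm{U^\top V}_{\rm op}^{2K}\le(2D^2K/d)^K$. By Cauchy--Schwarz,
\[
\E_U\inner{\phi,a_U}^2=\inner{\phi\otimes\phi,\E_U[a_U\otimes a_U]}\le\big(\E_{U,V}\inner{a_U,a_V}^2\big)^{1/2}\le2^{O(rK)}(K/d)^{K/2}.
\]
By the chi-square tail bound, the conditioning removes probability at most $2^{O(rK)}e^{-0.8d}$. It changes each expectation by at most twice this amount. Since $(K/d)^{K/2}\ge e^{-d}$, this error is absorbed by increasing $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clipping the output to $[-1,1]$ does not increase $F$, so assume that $|f|\le1$. Consider a reference run of the gradient method, in which the expectation in \eqref{eq:grad} is replaced by $\E_\gamma[f_\bw\nabla_\bw f_\bw]$. Here the model is set to zero outside the ball of radius $d^5$. Let $P_0$ be the law of the transcript of this run, including the internal randomness, and let $P_U$ be the law of the transcript on the instance $U$.

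The reference run is independent of $U$. By Lemma~\ref{lem:corr}, in each of its rounds, each coordinate of the true gradient differs from the reference gradient by at most $4\Gamma^4\Delta$ in mean square over $U$. There are at most $\Gamma^2$ coordinates in total, each observed with Gaussian noise of variance $\Gamma^{-2}$. The chain rule gives $\E_U\mathrm{KL}(P_0\,\|\,P_U)\le2\Gamma^8\Delta$. By Pinsker's and Jensen's inequalities, the expected total variation distance between $P_0$ and $P_U$ is at most $\Gamma^4\sqrt\Delta$.

Since $F(f)\ge F(0)-\E_{\cD_U}[ff_U^*]$, the event $F(f)\le\epsilon$ implies $\E_{\cD_U}[ff_U^*]\ge\epsilon$. In the reference run this has probability at most $\Delta/\epsilon^2$, by Lemma~\ref{lem:corr} and Markov's inequality. Adding the two bounds proves the claim for gradient methods.

For labels in $\{\pm1\}$, write a statistical query as $\phi_0(\bx)+y\phi_1(\bx)$ with $|\phi_0|,|\phi_1|\le1$. In the reference run, answer $\E_\gamma\phi_0$. By Lemma~\ref{lem:corr}, this answer is off by more than $1/\Gamma$ with probability at most $4\Gamma^2\Delta$. So the whole reference run is legal except with probability $4\Gamma^3\Delta\le4\Gamma^4\sqrt\Delta$, and we conclude as before.
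\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

Whenever $\Delta/\epsilon^2\le1/4$ in Theorem~\ref{thm:main}, success probability $1/2$ requires $\Gamma\ge\frac12\Delta^{-1/8}$. This condition holds, for large $d$, in each of the following cases.

For item 1, take $h=\lfloor\log_2d/(2C)\rfloor$ and $K=h^{2^{r-1}}$. The accuracy in the theorem is then at least $1/d$, and $\Delta\le d^{-K/3}$.

For items 2 and 3, take $r=\lceil\log_2\log_2d\rceil+1$. Then $h=2$ for every $2\le K\le d$, and $C^r=\polylog d$. For item 2 take $K=\lfloor d^{1/(2Cr)}\rfloor$, so that the accuracy is at least $1/d$. For item 3 take $K=\lfloor d/(4C^r)\rfloor$, so that the accuracy is $d^{-O(\log\log d)}$. In both cases $\Delta\le2^{-K}$. \qed

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

For integers $J,n\ge1$, consider the Newman-type product $A_{J,n}(t)=\prod_{a=0}^J\big((t+2^{-a})/2\big)^{2n}$. It takes values in $[0,1]$ on $[-1,1]$, and
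\begin{equation}\label{eq:newman}
A_{J,n}(t)\ge2^{-2n(J+1)^2}\ \text{ for }t\in[0,1],\qquad A_{J,n}(-t)\le9^{-n}A_{J,n}(t)\ \text{ for }t\in[2^{-J},1].
\end{equation}
For the second bound, note that every ratio $|2^{-a}-t|/(2^{-a}+t)$ is at most $1$, and that it is at most $1/3$ when $2^{-a}\le t\le2^{1-a}$.

\subsection{Proof of Theorem~\ref{thm:test}}

All points in this subsection lie in the unit ball. The norm $\norm\cdot_*$ is submultiplicative, and it bounds both the values and the Lipschitz constant of a polynomial on the ball. Say that $T$ is \emph{$\epsilon$-good} at $\bu$ if $g(\bu)T(\bu)\ge|g(\bu)|-\epsilon$. The function $gT-|g|$ is $2(\norm T_*+1)$-Lipschitz, and orthogonal projections preserve the ball. This gives the following stability property.
\begin{quote}
$(\star)$\quad If $T$ is $\epsilon'$-good on a subspace, then it is $(\epsilon'+\epsilon/4)$-good within distance $\epsilon/(8(\norm T_*+1))$ of that subspace.
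\end{quote}
For a subspace $V$, compose the $n$ given forms with the projection onto $V$, discard those that vanish, and scale the others to unit norm. Denote the resulting family by $\cL_V$.

\begin{lemma}\label{lem:one}
For every subspace $V$ and $0<\tau\le1/4$ there is a polynomial $P$ such that, on $V$, we have $gP\ge-\tau$ everywhere, and $gP\ge|g|/\tau$ wherever $|\ell|\ge\tau$ for all $\ell\in\cL_V$. It satisfies $\norm P_*\le\exp(O_{n,D}(\log^2(1/\tau)))$. If $\dim V=1$, then $\norm P_*\le\exp(O_D(\log(1/\tau)))$.
\end{lemma}

\begin{proof}
If $\cL_V$ is empty, then $g=0$ on $V$ and we take $P=0$. If $V$ is a line with unit coordinate $t$, then $\sign g$ is constant on each open half-line, and one of $\pm t/\tau^3$ and $\pm t^2/\tau^3$ works.

In general, for $\pi\in\{\pm1\}^{\cL_V}$, let $\chi(\pi)$ be the sign of $g$ at the points of $V$ where the forms have signs $\pi$, and let it be $0$ if there are no such points. Let $J=\lceil(n+1)\log_2(1/\tau)\rceil$ and $\alpha=2^{-2n^2(J+1)^2}$. Define
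\[
H=\sum_\pi\chi(\pi)\prod_{\ell\in\cL_V}A_{J,n}(\pi_\ell\,\ell),\qquad P=\frac2{\alpha\tau}\,H\prod_{\ell\in\cL_V}(\ell/\tau)^{2j},
\]
where $j=O_n(\log(1/\tau))$ is an integer with $2^{n+1}\tau^{2j-1}\le\alpha\tau$. The norm bound follows from submultiplicativity.

If some $|\ell|<\tau^{n+1}$, then $\prod_\ell|\ell/\tau|\le\tau$. Since $|H|\le2^n$, we get $|gP|\le\tau$. Otherwise, by \eqref{eq:newman}, the product in $H$ that corresponds to the true sign pattern is at least $\alpha$. The other products sum to at most $(1+9^{-n})^n-1\le1/2$ times this product. Hence $gH\ge\alpha|g|/2$. So $gP\ge0$, and $gP\ge|g|/\tau$ if all $|\ell|\ge\tau$.
\end{proof}

Theorem~\ref{thm:test} is the case $\cV=\{\R^D\}$ of the next lemma.

\begin{lemma}
Let $\cV$ be a family of at most $m$ subspaces of dimension $j\ge1$, and let $0<\epsilon\le1/4$. There is a polynomial $T$ that is $\epsilon$-good on every $V\in\cV$, with $\norm T_*\le\exp\big(O_{m,n,D}(\log^{2^{j-1}}(1/\epsilon))\big)$.
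\end{lemma}

\begin{proof}
We use induction on $j$. For distinct $V,V'\in\cV$, let $\theta(V,V')>0$ be the largest distance from a unit vector of $V$ to $V'$. It is symmetric in $V$ and $V'$, because they have the same dimension. There is a unit vector $\bw\perp V'$ whose projection onto $V$ has norm $\theta(V,V')$. The linear form $\lambda_{V,V'}=\inner{\bw,\cdot}/\theta(V,V')$ vanishes on $V'$, and its restriction to $V$ has unit norm.

Let $\cL_V^+$ consist of $\cL_V$ and all the forms $\lambda_{V,V'}$. Let $\cV^-$ be the family of subspaces $V\cap\ker\ell$, for $V\in\cV$ and $\ell\in\cL_V^+$. It has at most $m(m+n)$ members, each of dimension $j-1$. Let $T^-$ be $(\epsilon/4)$-good on all of them. We take $T^-=0$ if $j=1$, and otherwise use the induction hypothesis. Set
\[
N=\norm{T^-}_*+1,\qquad\delta=\frac{\epsilon}{8N},\qquad\tau=\delta^{2m+1},
\]
and let $P_V$ be the polynomial given by Lemma~\ref{lem:one} for $V$ and $\tau$. For a subfamily $\cR\subseteq\cV$, define
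\[
T_\cR=T^-+\sum_{V\in\cR}P_V\prod_{V'\in\cR\setminus\{V\}}\lambda_{V,V'}^2 .
\]

We claim that $T_\cR$ is $(3\epsilon/4)$-good on every $V\in\cR$. On $V$ we have $T_\cR=T^-+\omega P_V$, where $\omega=\prod_{V'}\lambda_{V,V'}^2\in[0,1]$. If $|\ell(\bu)|<\delta$ for some $\ell\in\cL_V^+$, then $\bu$ is within distance $\delta$ of a member of $\cV^-$. By $(\star)$, $gT_\cR\ge|g|-\epsilon/2-\tau$ at $\bu$. Otherwise $\omega\ge\delta^{2m}$, so $g\omega P_V\ge|g|/\delta\ge N|g|$, and $gT_\cR\ge|g|$. This proves the claim.

We cannot simply take $\cR=\cV$, since $\theta(V,V')$ may be arbitrarily small. Instead, start with any single subspace. As long as some $V\in\cV\setminus\cR$ satisfies
\[
\theta(V,V')>\frac{\epsilon}{8(\norm{T_\cR}_*+1)}\qquad\text{for all }V'\in\cR,
\]
add it to $\cR$. When the process stops, $(\star)$ shows that $T_\cR$ is $\epsilon$-good on every member of $\cV$.

To bound the norm, let $Y$ be the maximum of $1/\epsilon$, $N$, the norms $\norm{P_V}_*$, and the values $1/\theta(V,V')$ for distinct $V,V'\in\cR$. Then $\norm{T_\cR}_*\le Y^{O_{m,D}(1)}$. So each addition replaces $Y$ by at most $Y^{O_{m,D}(1)}$, and there are fewer than $m$ additions. Initially, $\log Y=O_{m,n,D}(\log(1/\epsilon))$ if $j=1$, and $\log Y=O_{m,n,D}(\log^2(N/\epsilon))$ if $j>1$. The bound follows.
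\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}}

For a function $f$ with values in $[-1,1]$, let $\bz=(\bx/B,1,f(\bx))$, so that $1\le\norm\bz^2\le3$. Define
\[
\Psi(f)=\E_{\bu\sim\gamma}\Big(\E_\bx\big[(f^*(\bx)-f(\bx))\,\sigma(\inner{\bu,\bz})\big]\Big)^2 .
\]

\begin{lemma}\label{lem:PL}
There is $1\le N\le\exp\big(O_k(\log^{2^k}(B/\epsilon))\big)$ such that $F(f)\le\epsilon/2+N\sqrt{\Psi(f)}$ for all such $f$.
\end{lemma}

\begin{proof}
View the biases as weights on the coordinate $z_{d+1}$. Then $f^*(\bx)-f(\bx)=g(\bz)$ for a positively homogeneous function $g$ on $\R^{d+2}$ that does not depend on $f$. By induction over the neurons, $g$ is $\Lambda$-Lipschitz with $\Lambda=(1+B^2)^{k+1}$. It depends only on the projection of $\bz$ onto a subspace of dimension $D\le k+1$. Each pre-activation, and $g$ itself, is linear once the states of the preceding neurons are fixed. So $\sign g$ is determined by the signs of fewer than $2^{k+1}$ linear forms. Apply Theorem~\ref{thm:test} to $g/\Lambda$ with accuracy $\epsilon/(12\Lambda)$, in orthonormal coordinates on the subspace. We obtain $T$ with $gT\ge|g|-\epsilon/12$ at every $\bar\bz$.

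Next we remove the terms of odd degree. The coordinate $t=\bar z_{d+1}$ lies in $[1/\sqrt3,1]$. The odd polynomial
\[
s_J(t)=t\sum_{i=0}^J\binom{2i}i4^{-i}(1-t^2)^i
\]
satisfies $|s_J(t)-1|\le3(2/3)^{J+1}$ on this interval, and $\norm{s_J}_*\le5^{J+1}$. Let $\tilde T$ be obtained by multiplying the odd part of $T$ by $s_J(t)$, with $J=O(\log(\Lambda(\norm T_*+1)/\epsilon))$. We regard $t$ as an additional variable. Then $\tilde T$ is even, $g\tilde T\ge|g|-\epsilon/6$ at every $\bar\bz$, and $\norm{\tilde T}_*\le\exp\big(O_k(\log^{2^k}(B/\epsilon))\big)$.

Let $c_j$ be the square of the $j$-th normalized Hermite coefficient of $\sigma$. By homogeneity,
\[
\Psi(f)=\sum_{j\ge0}c_j\,\big\|\E\big[\norm\bz^2g(\bar\bz)\,\bar\bz^{\otimes j}\big]\big\|^2 .
\]
Here $c_0=1/(2\pi)$, and for even $j\ge2$ we have $c_j=\frac{((j-3)!!)^2}{2\pi\,j!}\ge\frac1{2\pi j^3}\ge\frac{4^{-j}}{2\pi}$. Each monomial of $\tilde T$ is a product of an even number of unit linear forms in $\bar\bz$. Therefore
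\[
\norm{\tilde T}_*\sqrt{2\pi\Psi(f)}\ \ge\ \E\big[\norm\bz^2g(\bar\bz)\tilde T(\bar\bz)\big]\ \ge\ \E|g(\bz)|-\epsilon/2\ \ge\ F(f)-\epsilon/2,
\]
where the last step uses $|g(\bz)|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on $f=f_{l-1}$. Since all $a_i=0$, the gradient with respect to the $\bu_i$ vanishes. A step on the example $(\bx',y')$ therefore adds to $f$ the function
\[
\varphi(\bx)=\frac\eta m\,(y'-f(\bx'))\sum_{i=1}^m\sigma(\inner{\bu_i,\bz'})\,\sigma(\inner{\bu_i,\bz}).
\]
We have $\E[(f^*-f)\varphi]=\eta\Psi(f)$. Since $\E_\bu\sigma(\inner{\bu,\bz})^4=\frac32\norm\bz^4\le\frac{27}2$, we also have $\E\varphi^2\le54\eta^2$. With the perturbed gradient \eqref{eq:grad}, the first identity is unchanged, and the second bound becomes $56\eta^2$. Clipping does not increase $F$. So, by Lemma~\ref{lem:PL} and Jensen's inequality, the numbers $e_l=\E F(f_l)$ satisfy
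\[
e_l\le e_{l-1}-\frac\eta{N^2}\max\{e_{l-1}-\epsilon/2,\,0\}^2+28\eta^2 .
\]
For large $C_k$ we have $\eta\le\epsilon^2/(500N^2)$. Then $e_l\le e_{l-1}-\eta^2$ whenever $e_{l-1}\ge3\epsilon/4$. Since $e_0\le1/2$ and $L\eta^2=1$, some $e_l$ with $l\le L$ is below $3\epsilon/4$. From then on, the sequence stays below $3\epsilon/4+28\eta^2\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the lower bound, use Corollary~\ref{cor:main}(1) with $r=\lfloor(k-3)/9\rfloor$, and note that $r-1\ge k/9-3$. For the upper bound, use Theorem~\ref{thm:upper} with perturbed gradients, $m=1$ and $\epsilon=1/(4d)$. The loss is at most $1/d$ with probability at least $3/4$. The derivative in each round is at most $\sqrt3\norm{\bu_1}$. By Markov's inequality, all $L$ of these bounds are at most $\sqrt{12L(d+2)}$ with probability at least $3/4$, and the method stops if this fails. Its cost is thus $O(Ld)$.
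\end{proof}

\section{Proofs from Section~\ref{sec:hinge}}\label{app:hinge}

\begin{proof}[Proof of Proposition~\ref{prop:hinge}]
Let $s$ be uniform on $[-1,1]$, and let $\bz=(\bx/B,1,s)/\sqrt3$, which lies in the unit ball. Write $f^*=a_0\ell_0+\sum_{i=1}^ka_i\sigma(\ell_i)$, where the $\ell_i$ are unit linear forms in $\bz$ and $|a_i|\le2B^3$. Let $J=\lceil\log_2(16kB^3/\epsilon)\rceil$, $A=A_{J,J}$ and $Q_0(t)=A(t)+A(-t)$. By \eqref{eq:newman}, on $[-1,1]$ we have
\[
Q_0(t)\ge2^{-O(J^3)},\qquad|\sigma(t)-tA(t)/Q_0(t)|\le2^{-J}.
\]
Passing to the common denominator $Q=\prod_{i=1}^kQ_0(\ell_i)$ gives a polynomial $P$ with $|f^*-P/Q|\le\epsilon/8$. Whenever $|y-s|\ge\epsilon/4$, the polynomial $P-sQ$ therefore has the sign of $y-s$ and magnitude at least $2^{-O(kJ^3)}$.

We use the kernel $(1-\inner{\bz,\bz'}/2)^{-1}$ of \cite{SSS}. In its Hilbert space, a product of $j$ unit linear forms has norm at most $2^{j/2}$, so $P-sQ$ has norm at most $2^{O(kJ^2)}$. After rescaling, we obtain a function $\psi$ of norm at most $N=2^{O(kJ^3)}$ on which the loss
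\[
\one(|y-s|\ge\epsilon/4)\cdot\max\{0,\,1-\sign(y-s)\,\psi(\bz)\}
\]
vanishes almost surely. This loss is convex and $\sqrt2$-Lipschitz in $\psi$. By the standard guarantee for SGD \cite[Chapter 14]{SB}, after $O(N^2/\epsilon^2)$ steps the averaged iterate $\hat\psi$ has expected loss at most $\epsilon/4$. Since $\Pr[|y-s|<\epsilon/4]\le\epsilon/4$, we get $\Pr[\sign\hat\psi(\bz)\ne\sign(y-s)]\le\epsilon/2$.

Output $f(\bx)=\E_s[\sign\hat\psi(\bz)]$, which can be estimated at any $\bx$ by sampling $s$. Since $y=\E_s[\sign(y-s)]$, we conclude that $\E F(f)\le\E|f(\bx)-y|\le\epsilon$.
\end{proof}

\end{document}
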